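\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\sE}{\sigma_E^2}
\newcommand{\sA}{\sigma_A^2}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf An Elementary Proof of the Optimality of Group-Orthogonal Subdata for Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling reduces the cost of fitting a linear mixed model to a large grouped dataset. Zhu, Wang and Sun proved that subdata are $D$- and $A$-optimal when the groups have equal sizes and each forms a two-level orthogonal array. We give a simpler proof of their bounds and equality conditions by studying the weights that the estimator puts on the responses. The $A$-criterion is a sum of variances, the $D$-criterion is a product of variances, and every one of these variances is bounded by completing a square. The two criteria are thus handled together, without matrix inequalities, partitioned inverses or a concavity argument. We also give a short proof, under weaker assumptions, of their asymptotic normality theorem.
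\end{abstract}

\section{Introduction}\label{sec1}

When a dataset is too large to be analyzed whole, one may fit the model to a part of it, and optimal design theory indicates which part to keep. For linear regression, \cite{wang2019} derived a selection rule from the $D$-criterion, and \cite{wang2021} selected points that imitate a two-level orthogonal array (OA). Surveys are given by \cite{yu2024} for design-based subsampling and by \cite{lin2025} for OAs.

For grouped data, the correlation within groups has to be taken into account. \cite{goos2001} studied experiments with random block effects and found that the $D$-optimality of orthogonally blocked first-order designs does not depend on this correlation. \cite{zhu2024} let the group sizes vary as well. Their main result, on which their group-orthogonal subsampling (GOSS) method rests, is that OAs of equal size in all groups are $D$- and $A$-optimal. Their proof, the only one of the full result known to us, works with the information matrix. It computes this matrix by the Woodbury formula, bounds its determinant by Hadamard's inequality, treats the trace separately through a partitioned inverse and a Schur complement, and optimizes the group sizes by Jensen's inequality.

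In this paper, we replace these four steps with one lemma on the variance of a single estimated coefficient. Such an estimator is a weighted sum of responses, and its variance is made of two sums of squares: that of the $n$ weights and that of their $R$ group totals. Unbiasedness forces the first to be at least $1/n$ and, for the intercept, the second to be at least $1/R$. Both optimality theorems follow by adding or multiplying variance bounds. Equal group sizes appear because the weights and their group totals must then both be constant.

The ingredients are classical. The bound on the variance of a slope is that of \cite{hotelling1944} for weighing designs. The best weighted mean of equicorrelated groups is discussed by \cite{searle1986}. The telescoping of leading minors is the usual device in inductive proofs of Hadamard's inequality. For the asymptotic result we use the within-group and between-group decomposition from panel data analysis \citep{wallace1969,maddala1971}. The theorems are due to \cite{zhu2024}, and our contribution is the shorter route to them.

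Section~\ref{sec2} sets up the model. Section~\ref{sec3} states the lemma and the optimality theorems, Section~\ref{sec4} treats asymptotic normality, and Section~\ref{sec5} contains final comments. Complete proofs are in Section~\ref{appA} of the Supplementary Materials below.

\section{The framework}\label{sec2}

Only the subdata enter our arguments, so we omit the asterisks that mark them in \cite{zhu2024}. Suppose that $n_i\geqslant 0$ points are taken from group $i$, that $n=\sum_{i=1}^R n_i\geqslant 1$, and that
\begin{equation*}
y_{ij}=\mb{x}_{ij}^T\bbeta+a_i+e_{ij},\qquad i=1,\ldots,R,\quad j=1,\ldots,n_i .
\end{equation*}
The random effects $a_i$ and the errors $e_{ij}$ form two independent i.i.d.\ families with mean zero and positive variances $\sA$ and $\sE$. The covariates are regarded as fixed. The $n\times p$ matrix with rows $\mb{x}_{ij}^T$ is $\mb{X}=(\mb{1},\mb{Z})$, where the entries of $\mb{Z}$ are scaled to lie in $[-1,1]$. We write $\mb{c}_1=\mb{1},\mb{c}_2,\ldots,\mb{c}_p$ for the columns of $\mb{X}$, and $\mb{Z}_i$ for the rows of $\mb{Z}$ in group $i$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

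The response vector $\mb{Y}$ has covariance $\mb{V}=\sE\mb{I}+\sA\mb{A}$, where $\mb{A}$ is block diagonal with an $n_i\times n_i$ block of ones for group $i$. Thus, for weights $\mb{w}=(w_{ij})$ with group totals $w_{i\cdot}=\sum_j w_{ij}$,
\begin{equation}\label{var}
\mathrm{Var}(\mb{w}^T\mb{Y})=\mb{w}^T\mb{V}\mb{w}
=\sE\sum_{i,j}w_{ij}^2+\sA\sum_{i=1}^R w_{i\cdot}^2 .
\end{equation}

The information matrix is $\mb{M}=\mb{X}^T\mb{V}^{-1}\mb{X}$. When it is nonsingular, the generalized least squares (GLS) estimator is $\hat\bbeta=\mb{W}^T\mb{Y}$ with $\mb{W}=\mb{V}^{-1}\mb{X}\mb{M}^{-1}$, so that $\mb{W}^T\mb{X}=\mb{I}$ and $\mb{W}^T\mb{V}\mb{W}=\mb{M}^{-1}$. In particular, the $k$th column $\mb{w}$ of $\mb{W}$ satisfies
\begin{equation}\label{weights}
\mb{w}^T\mb{c}_k=1,\qquad \mb{w}^T\mb{V}\mb{w}=(\mb{M}^{-1})_{kk}=\mathrm{Var}(\hat\beta_k).
\end{equation}
Subdata of size $n$ are $D$-optimal if they maximize the determinant $|\mb{M}|$, and $A$-optimal if they minimize $\tr(\mb{M}^{-1})$. This trace is taken to be $+\infty$ when $\mb{M}$ is singular.

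\section{Optimality of group-orthogonal subdata}\label{sec3}

By a two-level OA we mean a matrix with entries $\pm1$ in which every column contains the two signs equally often, and every pair of columns contains the four sign pairs equally often. Its columns therefore sum to zero and are mutually orthogonal. Put
\begin{equation*}
\gamma_i=\frac{\sE}{\sE+n_i\sA},\qquad \Gamma=\sum_{i=1}^R\gamma_i n_i .
\end{equation*}
We begin with the accuracy that is possible for a single coefficient.

\begin{lemma}\label{lem1}
(a) If $\mb{M}$ is nonsingular, then
\begin{equation*}
(\mb{M}^{-1})_{11}\geqslant\frac{\sE}{\Gamma}
\qquad\text{and}\qquad
(\mb{M}^{-1})_{kk}\geqslant\frac{\sE}{n}\quad(2\leqslant k\leqslant p).
\end{equation*}
(b) For all group sizes, $\sE/\Gamma\geqslant\sE/n+\sA/R$, with equality if and only if $n_1=\cdots=n_R$.
\end{lemma}

The bounds in Lemma~\ref{lem1} do not depend on the number of covariates. They therefore apply at every stage when the columns of $\mb{X}$ are entered into the model one at a time. The variances of the newly entered coefficients multiply to $1/|\mb{M}|$, and this gives the main theorem.

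\begin{theorem}[\citealp{zhu2024}, Theorem 1]\label{thD}
All subdata of size $n$ satisfy
\begin{equation}\label{D}
|\mb{M}|\leqslant\frac{n^{p-1}}{\sigma_E^{2p}}\sum_{i=1}^R\gamma_in_i
\leqslant\frac{Rn^p}{\sigma_E^{2(p-1)}(R\sE+n\sA)} .
\end{equation}
(i) The first inequality is an equality if every $\mb{Z}_i$ is a two-level OA. (ii) The second is an equality if and only if $n_1=\cdots=n_R$.
\end{theorem}

Adding the same bounds instead of multiplying them gives the companion result.

\begin{theorem}[\citealp{zhu2024}, Theorem 2]\label{thA}
All subdata of size $n$ satisfy
\begin{equation}\label{A}
\tr(\mb{M}^{-1})\geqslant\sE\left(\frac{1}{\sum_{i=1}^R\gamma_in_i}+\frac{p-1}{n}\right)
\geqslant\frac1n\left(p\sE+\frac nR\sA\right),
\end{equation}
and statements (i) and (ii) of Theorem~\ref{thD} hold for these two inequalities.
\end{theorem}

Hence OAs of a common size in all groups are optimal under both criteria, whatever the variance components are.

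\begin{remark}\label{remeq}
The proof also finds every case of equality. The first inequality in \eqref{D}, and likewise in \eqref{A}, is an equality if and only if
\begin{equation}\label{block}
\mb{Z}^T\mb{Z}=n\mb{I}\quad\text{and the columns of every $\mb{Z}_i$ sum to zero.}
\end{equation}
This describes an orthogonally blocked two-level design; compare \cite{goos2001}. For $R=1$ it says that $\mb{Z}$ is an OA, so Lemma~1 of \cite{zhu2024} is a special case.
\end{remark}

\begin{remark}
If $\sA=0$, then \eqref{D}, \eqref{A} and (i) hold with the same proof. The second inequalities are then identities, so $\sA>0$ is necessary for (ii).
\end{remark}

\section{Asymptotic normality for group-orthogonal subsampling}\label{sec4}

A dataset seldom contains exact OAs, so GOSS takes from each group $m=n/R$ points that are close to one. Accordingly, write $\mb{Z}=\mb{L}+\mb{D}$, where the $m$ rows of $\mb{L}$ in each group form a two-level OA. Let $\breve\bbeta$ be the GLS estimator computed with $\hat{\mb{V}}=\hat\sigma_E^2\mb{I}+\hat\sigma_A^2\mb{A}$ in place of $\mb{V}$, and let the subscript $-1$ select the $p-1$ slopes.

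\begin{theorem}\label{thN}
Let $p$ be fixed and $n=Rm\to\infty$. If $\|\mb{D}\|^2=o(n)$ and the estimators $\hat\sigma_E^2$ and $\hat\sigma_A^2$ are consistent, then
\begin{equation*}
\sqrt n\,\big(\breve\bbeta_{-1}-\bbeta_{-1}\big)\stackrel{d}{\longrightarrow}N(\mb{0},\sE\mb{I}_{p-1}).
\end{equation*}
\end{theorem}

This contains Theorem~3 of \cite{zhu2024}. That theorem assumes that the largest absolute entry of $\mb{D}$ tends to zero, which implies $\|\mb{D}\|^2=o(n)$. It also assumes that $R$ is fixed and that $\mathrm{E}|e_{ij}|^3<\infty$, and neither is needed here. The proof is short because $\hat\sigma_E^2\hat{\mb{V}}^{-1}\mb{L}=\mb{L}$, so the leading term does not involve the estimated variances.

\begin{remark}
The proof uses consistency only to ensure that both estimates are positive with probability tending to one and that $\hat\sigma_E^2/\hat\sigma_A^2=O_p(1)$. This is useful for fixed $R$, when the data involve only $R$ random effects and a consistent estimator of $\sA$ cannot be expected.
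\end{remark}

\section{Concluding remarks}\label{sec5}

We have derived the $D$- and $A$-optimality of group-orthogonal subdata from the variance formula \eqref{var}. The argument separates the two requirements of GOSS. With an OA in each group, the slope weights all have magnitude $1/n$ and zero group totals, so the random effects cancel. The intercept weights have group totals adding to one, so for them the random effects cannot cancel, and equal group sizes make the resulting variance as small as possible.

Two matters lie outside this paper. First, the bounds need not be attainable within a given dataset, and we have not studied when a selection algorithm achieves $\|\mb{D}\|^2=o(n)$. Second, condition \eqref{block} asks for less than an OA in every group, and it may be a useful target when the groups are small.

\bigskip
\begin{center}
{\large\bf Supplementary Materials}
\end{center}

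\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical proofs}\label{appA}

We start with an elementary fact.

\begin{lemma}\label{lemS}
If $\mb{u}\in\mathbb{R}^d$, $\mb{z}\in[-1,1]^d$ and $\mb{u}^T\mb{z}=1$, then $\|\mb{u}\|^2\geqslant1/d$, with equality if and only if $\mb{u}=\mb{z}/d$ and all entries of $\mb{z}$ are $\pm1$.
\end{lemma}

\noindent\textbf{Proof}\quad
Expanding the square shows that $\|\mb{u}\|^2-1/d=\|\mb{u}-\mb{z}/d\|^2+(d-\|\mb{z}\|^2)/d^2$.
\eop

\noindent\textbf{Proof of Lemma~\ref{lem1}}\quad
Define weights $\mb{q}$ by $q_{ij}=\gamma_i/\Gamma$. They sum to one, and $(\sE+n_i\sA)\gamma_i=\sE$, so
\begin{equation}\label{q}
\mb{V}\mb{q}=(\sE/\Gamma)\mb{1},\qquad \mb{q}^T\mb{V}\mb{q}=\sE/\Gamma .
\end{equation}

(a) Take $\mb{w}$ as in \eqref{weights}. For $k\geqslant2$, formula \eqref{var} and Lemma~\ref{lemS} give $\mb{w}^T\mb{V}\mb{w}\geqslant\sE\|\mb{w}\|^2\geqslant\sE/n$. For $k=1$ we have $\mb{w}^T\mb{1}=1$, so \eqref{q} gives
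\begin{equation*}
0\leqslant(\mb{w}-\mb{q})^T\mb{V}(\mb{w}-\mb{q})=\mb{w}^T\mb{V}\mb{w}-\sE/\Gamma .
\end{equation*}

(b) The $n$ numbers $q_{ij}$ sum to one, and so do the $R$ totals $q_{i\cdot}$. By \eqref{q}, \eqref{var} and Lemma~\ref{lemS} with $\mb{z}=\mb{1}$,
\begin{equation*}
\frac{\sE}{\Gamma}=\sE\sum_{i,j}q_{ij}^2+\sA\sum_iq_{i\cdot}^2\geqslant\frac{\sE}{n}+\frac{\sA}{R}.
\end{equation*}
Equality means that all $q_{ij}=1/n$ and all $q_{i\cdot}=1/R$, which forces $n_i=n/R$. Conversely, equal group sizes make the $\gamma_i$ equal, and then both conditions hold.
\eop

\noindent\textbf{Proof of Theorems~\ref{thD} and~\ref{thA}}\quad
The second inequalities in \eqref{D} and \eqref{A}, together with (ii), are rearrangements of Lemma~\ref{lem1}(b). The first inequalities are trivial if $\mb{M}$ is singular, so assume that it is positive definite.

Let $\mb{M}_{[k]}$ be the leading $k\times k$ block of $\mb{M}$, and put $|\mb{M}_{[0]}|=1$. This block is the information matrix of $(\mb{c}_1,\ldots,\mb{c}_k)$, so Lemma~\ref{lem1}(a) applies to it. By Cramer's rule, $(\mb{M}_{[k]}^{-1})_{kk}=|\mb{M}_{[k-1]}|/|\mb{M}_{[k]}|$. Hence
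\begin{equation}\label{both}
\begin{aligned}
\frac1{|\mb{M}|}&=\prod_{k=1}^p\big(\mb{M}_{[k]}^{-1}\big)_{kk}
\geqslant\frac{\sE}{\Gamma}\left(\frac{\sE}{n}\right)^{p-1},\\
\tr(\mb{M}^{-1})&=\sum_{k=1}^p\big(\mb{M}^{-1}\big)_{kk}
\geqslant\frac{\sE}{\Gamma}+(p-1)\frac{\sE}{n},
\end{aligned}
\end{equation}
and these are the first inequalities in \eqref{D} and \eqref{A}.

Finally, if every $\mb{Z}_i$ is an OA, then \eqref{block} holds. Zero column sums in each group give $\mb{V}\mb{Z}=\sE\mb{Z}$ and $\mb{Z}^T\mb{1}=\mb{Z}^T\mb{q}=\mb{0}$. With \eqref{q}, we obtain
\begin{equation*}
\sE\mb{M}=(\mb{1},\mb{Z})^T(\Gamma\mb{q},\mb{Z})=\mathrm{diag}(\Gamma,n,\ldots,n),
\end{equation*}
which proves (i).
\eop

The optimality theorems are now proved. It remains to verify Remark~\ref{remeq} and the asymptotic result.

\medskip
\noindent\textbf{Proof of Remark~\ref{remeq}}\quad
The proof of (i) used only \eqref{block}. Conversely, suppose that equality holds in either line of \eqref{both}. For each $k\geqslant2$, the $k$th factor or term then equals $\sE/n$. By \eqref{var} and Lemma~\ref{lemS}, the corresponding weight vector is $\mb{c}_k/n$, its group totals vanish, and $\mb{c}_k$ has entries $\pm1$. The identity $\mb{W}^T\mb{X}=\mb{I}$ in the model concerned makes this weight vector orthogonal to $\mb{c}_1,\ldots,\mb{c}_{k-1}$. This gives \eqref{block}.

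Under \eqref{block} the entries of $\mb{Z}$ are $\pm1$, and a sign pair $(s,t)$ occurs $(\mb{1}+s\mb{c}_k)^T(\mb{1}+t\mb{c}_l)/4=n/4$ times in columns $\mb{c}_k,\mb{c}_l$ with $2\leqslant k<l$. So for $R=1$, condition \eqref{block} is equivalent to $\mb{Z}$ being an OA.
\eop

\noindent\textbf{Proof of Theorem~\ref{thN}}\quad
We work on the event that both variance estimates are positive, whose probability tends to one. Put $\rho=\sA/\sE$ and $\gamma=1/(1+m\rho)$, and define $\hat\rho$ and $\hat\gamma$ in the same way from the estimates. Then $\gamma,\hat\gamma\in(0,1]$ and $\hat\gamma/\gamma\leqslant\max\{1,\rho/\hat\rho\}=O_p(1)$.

The matrix $\mb{P}=\mb{A}/m$ is the orthogonal projection that takes group means, and $\mb{V}=\sE(\mb{I}-\mb{P}+\gamma^{-1}\mb{P})$. The same formula holds for $\hat{\mb{V}}$, so
\begin{equation*}
\mb{K}:=\hat\sigma_E^2\hat{\mb{V}}^{-1}=\mb{I}-\mb{P}+\hat\gamma\mb{P}.
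\end{equation*}
The OA property gives $\mb{P}\mb{L}=\mb{0}$, $\mb{K}\mb{L}=\mb{L}$ and $\mb{L}^T\mb{L}=n\mb{I}$.

Subtracting from each column of $\mb{D}$ its mean changes only the intercept and its estimator, and does not increase $\|\mb{D}\|$. We may therefore assume that $\mb{1}^T\mb{Z}=\mb{0}$; the bound on the entries of $\mb{Z}$ plays no role below. Then $\mb{1}^T\mb{K}\mb{Z}=\hat\gamma\mb{1}^T\mb{Z}=\mb{0}$, so the intercept drops out of the normal equations for the slopes. With $\bta=\mb{Y}-\mb{X}\bbeta$, these read
\begin{equation}\label{normal}
\mb{Z}^T\mb{K}\mb{Z}\,\big(\breve\bbeta_{-1}-\bbeta_{-1}\big)=\mb{Z}^T\mb{K}\bta .
\end{equation}
The eigenvalues of $\mb{K}$ lie in $(0,1]$, and $\bta$ differs from $\mb{e}=(e_{ij})$ by a vector that is constant on groups. Therefore
\begin{align*}
\mb{Z}^T\mb{K}\mb{Z}&=n\mb{I}+\mb{L}^T\mb{D}+\mb{D}^T\mb{L}+\mb{D}^T\mb{K}\mb{D}=n\mb{I}+o(n),\\
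\mb{Z}^T\mb{K}\bta&=\mb{L}^T\mb{e}+\mb{D}^T(\mb{I}-\mb{P})\mb{e}+(\hat\gamma/\gamma)\,\gamma\mb{D}^T\mb{P}\bta .
\end{align*}
The vectors $\mb{D}^T(\mb{I}-\mb{P})\mb{e}$ and $\gamma\mb{D}^T\mb{P}\bta$ have mean zero and covariances $\sE\mb{D}^T(\mb{I}-\mb{P})\mb{D}$ and $\gamma\sE\mb{D}^T\mb{P}\mb{D}$. Both covariances have trace at most $\sE\|\mb{D}\|^2=o(n)$, so both vectors are $o_p(\sqrt n)$. Thus \eqref{normal} gives
\begin{equation}\label{expansion}
\sqrt n\,\big(\breve\bbeta_{-1}-\bbeta_{-1}\big)=\{\mb{I}+o(1)\}\{n^{-1/2}\mb{L}^T\mb{e}+o_p(1)\}.
\end{equation}

We finish with the Lindeberg--Feller theorem \citep[Proposition 2.27]{vaart1998}. It states that the row sums of a triangular array of independent centered random vectors $\boldsymbol{\xi}$ converge in distribution to $N(\mb{0},\boldsymbol{\Sigma})$ if $\sum\mathrm{Cov}(\boldsymbol{\xi})\to\boldsymbol{\Sigma}$ and $\sum\mathrm{E}[\|\boldsymbol{\xi}\|^2;\|\boldsymbol{\xi}\|>\varepsilon]\to0$ for every $\varepsilon>0$. For $n^{-1/2}\mb{L}^T\mb{e}$, the first sum is $\sE\mb{I}_{p-1}$. Each row of $\mb{L}$ has squared norm $p-1$, so the second is
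\begin{equation*}
(p-1)\,\mathrm{E}\big[e_{11}^2;\,(p-1)e_{11}^2>n\varepsilon^2\big]\longrightarrow0 .
\end{equation*}
The result now follows from \eqref{expansion} and Slutsky's theorem.
\eop

\end{document}
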